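\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\bt}{\beta^{\rm tr}}
\newcommand{\ba}{\beta^{\rm av}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Beta}{Beta}

\begin{document}
\title{Blur and False Color in Dynamic Optimal Transport between RGB Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fitschen, Laus and Steidl interpolate between RGB images by a staggered grid
discretization of the Benamou--Brenier problem with a periodic color direction.
The pixel grid comes with the data, while the number $P$ of time steps is free.
We determine two errors of their constrained model with quadratic cost which
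remain however large $P$ is chosen.
First, let a single pixel be moved by $n$ pixels along a grid line, and let
$P\ge\max\{32,n^{5/3}\}$. Then the computed distance is $n+1+O(n^{-1/3})$
instead of $n$, and halfway the pixel is spread over a width of exact order
$n^{1/3}$.
Second, let any purely red image be transported into any purely blue one of the
same mass. As $P\to\infty$, the share of green in the middle frame tends to the
universal constant
$2^{14/3}\pi^3/(3\sqrt3\,\Gamma(1/3)^6)-1/3\approx0.0767$.
Both results rest on the observation that in continuous time the
Hamilton--Jacobi equation of the model, in one coordinate direction, is the
dressing chain of soliton theory.
\end{abstract}

\section{Introduction}

An interpolation between two color images should move objects without blurring
them, and it should not invent colors. Fitschen, Laus and Steidl~\cite{FLS}
approached this task by the dynamic optimal transport of Benamou and
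Brenier~\cite{BB}, discretized on the staggered grid of Papadakis, Peyr\'e and
Oudet~\cite{PPO}. They treat the three color channels as a third coordinate and
make this coordinate periodic, so that red need not pass through green on its
way to blue. They also report that sharp contours are not transported well.
Since the images fix the pixel grid, the only discretization parameter one can
refine is the number $P$ of time steps.

In this paper we show how far such a refinement can go. We consider the
constrained model of~\cite{FLS} with quadratic cost and images of equal mass.

Our first example is a single pixel moved by $n$ pixels along a grid line. In
the continuous problem it travels as a point mass and covers the distance $n$.
Theorem~\ref{thm:pixel} states that for $P\ge\max\{32,n^{5/3}\}$ the discrete
distance is $n+1+O(n^{-1/3})$, and that every minimizer spreads the pixel over
a width of order $n^{1/3}$ at half time, with matching bounds from above and
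below. For a fixed physical displacement and mesh size $h$, the distance is thus
too large by $h+O(h^{4/3})$, and the blur has width of order $h^{2/3}$. Some
condition on $P$ is necessary, because for $P=n$ the pixel is moved without any
error. So more time steps can make the result worse.

Our second example is the one which motivates the periodic color direction.
We compute the time-continuous transport from red to blue exactly. It does not
stay on the violet edge of the color triangle. By Theorem~\ref{thm:color}, for
every red initial and every blue final image, about $7.67\%$ of the mass is green
at half time in the limit $P\to\infty$.

Convergence of discretized dynamic transport for arbitrary measures was proved
by Lavenant~\cite{La} for a class of finite volume and finite element schemes,
without a rate. First order error estimates for other discretizations were given
in~\cite{CCWW,NT} for smooth positive solutions. Ishida and Lavenant~\cite{IL}
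obtained the rate $\sqrt h$ for the cost of a monotone scheme with arbitrary data,
and they point out that their approach does not cover the scheme of~\cite{PPO}.
These results bound errors from above. We are not aware of an earlier
determination of the error constant or of the blur for point masses on the
staggered grid.

The exponent $1/3$ is familiar from second order linear difference schemes for
advection, see~\cite{BTW}. That theory does not apply here, since the velocity is
itself optimized and the averaged frames must be nonnegative. The closest work to
our second example is by Erbar, Maas and Wirth~\cite{EMW}. For transport metrics
on graphs in which the mobility of an edge is a mean of the masses at its ends,
they showed that geodesics between two vertices of a triangle charge the third
one. The staggered grid action is not of this form, and we obtain the curve
explicitly. Our folding step~\eqref{eq:fold} is an analogue of their retractions.
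The dressing chain is studied in~\cite{VS}, and the repeated Darboux
transformation at one energy in Appendix~\ref{app:path} is the device of Adler and
Moser~\cite{AM}. Their connection with the staggered grid seems to be new.

The paper is organized as follows. Section~\ref{sec:model} recalls the model and
compares it with its time-continuous version. Section~\ref{sec:pixel} deals with
the moving pixel and Section~\ref{sec:color} with the passage from red to blue.
Section~\ref{sec:concl} gives a summary and open questions. The Appendix
contains the proofs of three auxiliary results. The letter $C$ denotes absolute
constants which may change from line to line.

\section{Dynamic Optimal Transport on a Staggered Grid}\label{sec:model}

An RGB image is a nonnegative array on
$\Omega=\{1,\dots,N_1\}\times\{1,\dots,N_2\}\times\Z/3\Z$. The given images
$\mu,\nu$ have mass one. Let $\epsilon_i$ be the $i$-th unit vector and
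$m_{i,j}$ the flux from cell $j-\epsilon_i$ into cell $j$. It vanishes across the
image boundary for $i=1,2$ and is periodic for $i=3$. For weights $\omega_i>0$ set
\[
(\dv m)_j=\sum_{i}(m_{i,j+\epsilon_i}-m_{i,j}),\qquad
u_{i,j}=\frac{m_{i,j}+m_{i,j+\epsilon_i}}2,\qquad
A(m,f)=\sum_{i,j}\omega_i\frac{u_{i,j}^2}{f_j}.
\]
Here $u^2/f$ is $0$ if $u=f=0$, and $+\infty$ if $f<0$ or $f=0\ne u$.
\\[2ex]
{\bf Constrained Transport Problem}: minimize
\begin{equation}\label{eq:model}
\cA_P=\frac1P\sum_{k=1}^PA(m^k,\bar f^k),\qquad \bar f^k=\frac{f^{k-1}+f^k}2,
\end{equation}
subject to $P(f^k-f^{k-1})+\dv m^k=0$, $f^0=\mu$ and $f^P=\nu$.
\\[2ex]
For $\omega_i=N_i^{-2}$ with $N_3=3$ this is the constrained problem
of~\cite[Section~3]{FLS} with $p=2$, up to a rescaling of $m$ and a constant
factor. Only the averages $\bar f^k$ have to be nonnegative, not the frames $f^k$.
The map $m\mapsto u$ is injective, so sublevel sets are compact and a minimizer
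exists whenever the infimum is finite. With a single coordinate and weight $1$ we
speak of \emph{signals}.
\\[2ex]
{\bf Time-Continuous Problem}: A \emph{path} is a pair $(m,f)$ depending on time,
with $f$ absolutely continuous, $\dot f+\dv m=0$, and finite \emph{action}
$\int A\dd t$. For paths on $[0,1]$ from $\mu$ to $\nu$ we denote the action by
$\cA_\infty$. Stretching time by a factor $L$ divides the action by $L$.
\\[2ex]
We use three elementary facts. The first two follow from the Cauchy--Schwarz
inequality.
\begin{itemize}
\item[(F1)] $A$ is convex. So the action of a mixture of paths is at most the
mixture of their actions.
\item[(F2)] Summing $(m,f)$ over some coordinates gives a solution of the
continuity equation in the remaining ones. Its value of $A$ is at most the part of
$A(m,f)$ which belongs to the remaining directions.
\item[(F3)] The signal $\cos^2\vartheta\,\delta_j+\sin^2\vartheta\,\delta_{j+1}$
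has $A=\dot\vartheta^2$. Hence $\delta_0$ can be moved to $\delta_n$ in time $L$
with action $(\pi n/2)^2/L$.
\end{itemize}

The staggered grid replaces mean values by the trapezoidal rule. For a wide and
smooth profile this costs little. For an integer $w\ge2$ let
$\beta(x)=\frac4{3w}\cos^4\frac{\pi x}{2w}$ for $|x|\le w$ and $\beta(x)=0$
otherwise, and put
\[
\bt(x)=\frac{\beta(x-\frac12)+\beta(x+\frac12)}2,\qquad
\ba(x)=\int_{x-1/2}^{x+1/2}\beta(r)\dd r .
\]

\begin{lemma}\label{lem:kernel}
The integer translates of each of $\beta,\bt,\ba$ sum to one, and for all $x$
\[
\sum_{j\in\Z}\frac{\bt(x+j)^2}{\ba(x+j)}\le1+Cw^{-4},\qquad
\sum_{j\in\Z}\frac{\ba(x+j)^2}{\bt(x+j)}\le1+Cw^{-4}.
\]
\end{lemma}

\begin{proposition}\label{prop:time}
Let $P\ge32$ and $w=\lceil P^{1/5}\rceil$. For images and for signals on any
finite grid the following holds.
\begin{itemize}
\item[{\rm i)}] $\inf\cA_P\le(1+CP^{-4/5})\inf\cA_\infty$.
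\item[{\rm ii)}] For every admissible $(m^k,f^k)_k$ with $\cA_P<\infty$ there is a
path $(\tilde m,\tilde f)$ from $\mu$ to $\nu$ with
$\cA_\infty\le(1+CP^{-4/5})\cA_P$, such that each $\tilde f(k/P)$ is a convex
combination of the frames $f^l$ with $|l-k|\le2w+1$.
\end{itemize}
\end{proposition}
Both statements are proved in Appendix~\ref{app:time}.

\begin{remark}
Consider signals on an interval or a cycle. Suppose that functions
$\phi_j(t),b_j(t)$ satisfy $\phi_{j+1}-\phi_j=\frac12(b_j+b_{j+1})$ and
$\dot\phi_j=-\frac12b_j^2$. Summation by parts gives, along every path,
\begin{equation}\label{eq:calib}
A-2\frac{\dd}{\dd t}\sum_j\phi_jf_j=\sum_j\frac{(u_j-b_jf_j)^2}{f_j}.
\end{equation}
So this system is the Hamilton--Jacobi equation of the model, and paths with
$u_j=b_jf_j$ are minimizers. Eliminating $\phi$ leaves
\begin{equation}\label{eq:chain}
\dot b_j+\dot b_{j+1}=b_j^2-b_{j+1}^2 .
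\end{equation}
This is the dressing chain~{\rm\cite{VS}} with all parameters equal to zero.
The two explicit curves below are built from solutions of~\eqref{eq:chain}.
\end{remark}

\section{Transport of a Pixel}\label{sec:pixel}

\begin{theorem}\label{thm:pixel}
Let $n\ge1$ and $P\ge\max\{32,n^{5/3}\}$. Consider signals on any finite interval
of integers containing $0$ and $n$, with $\mu=\delta_0$ and $\nu=\delta_n$.
For $0<k<P$ put $t=nk/P$ and $s=\min\{t,n-t\}$. Every minimizer
of~\eqref{eq:model} has the following properties.
\begin{itemize}
\item[{\rm i)}] $\bigl|\sqrt{\cA_P}-(n+1)\bigr|\le Cn^{-1/3}$.
\item[{\rm ii)}] For every set $I$ of $\ell$ consecutive pixels,
$\bigl|\sum_{j\in I}f^k_j\bigr|\le C\,(\ell/s^{1/3})^{1/2}$.
\item[{\rm iii)}] For every $\ell>0$,
$\bigl|1-\sum_{|j-t|\le\ell}f^k_j\bigr|\le C\bigl((s^{1/3}/\ell)^2+n^{-1/6}\bigr)$.
\end{itemize}
\end{theorem}

Thus a window much shorter than $s^{1/3}$ holds almost none of the mass, while for
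large $n$ a much longer window around $t$ holds almost all of it.

The theorem also applies to two pixels in the same row and channel of an RGB image,
with $\cA_P/\omega_1$ and the column sums of the frames. Indeed, every transport of
signals can be carried out within that row and channel. By (F2) the column sums of a
minimizer therefore minimize the problem for signals.

\begin{remark}
For every $P$ the first moment of the frames gives $\frac1P\sum_{k,j}u^k_j=n$. Hence
\begin{equation}\label{eq:disc-excess}
\cA_P=n^2+\frac1P\sum_{k=1}^P X^k,\qquad
X^k=\sum_j\frac{(u^k_j-n\bar f^k_j)^2}{\bar f^k_j}\ge0 .
\end{equation}
For $P=n$ the frames $f^k=\delta_k$ satisfy $u^k=n\bar f^k$. They form a minimizer
with $\cA_P=n^2$ and without blur.
\end{remark}

\subsection{Lower Bounds}

It is convenient to admit paths on all of $\Z$. We describe them by the tail sums
$F_j=\sum_{i\ge j}f_i$, so that $m_j=\dot F_j$ and $u_j=\frac12(m_j+m_{j+1})$. We
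require $f_j\ge0$, $\sum_jf_j=1$, absolutely continuous $F_j$, finite action, and
$m_j(t)\to0$ as $|j|\to\infty$ for a.e.\ $t$. Since $\sum_j|u_j|\le\sqrt A$, it follows that
\begin{equation}\label{eq:alt}
\frac{m_j}2=\sum_{i\ge j}(-1)^{i-j}u_i=\sum_{i<j}(-1)^{j-1-i}u_i ,
\end{equation}
and therefore
\begin{equation}\label{eq:fold}
\frac{(m_j/2)^2}{F_j}\le\sum_{i\ge j}\frac{u_i^2}{f_i},\qquad
\frac{(m_j/2)^2}{1-F_j}\le\sum_{i<j}\frac{u_i^2}{f_i}.
\end{equation}
This has two consequences. First, a path may be \emph{folded} onto
$\{0,\dots,n\}$ without increasing $A$, by setting $F_j=1$ for $j\le0$ and $F_j=0$
for $j>n$. Second, $y_j=\sqrt{F_j}$ is absolutely continuous with
$|\dot y_j|\le\sqrt A$, and $\dot y_j\to0$ as $|j|\to\infty$ for a.e.\ $t$.

We set $d_j=y_j-y_{j+1}\ge0$ and $p_j=y_jy_{j+1}$, and define
\[
E=\frac12\sum_jd_j^2,\qquad
X=\sum_j\frac{(u_j-f_j)^2}{f_j},\qquad
Y=\sum_j\frac{(\dot p_j-f_j)^2}{f_j}.
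\]
The quantity $X$ measures the deviation from a rigid motion with speed one, and $E$
measures concentration. Since $\sum_jd_j=1$ and $f_j\le2d_j$, we have
\begin{equation}\label{eq:E}
\sum_jf_j^2\le8E,\qquad 2E\le\max_jd_j\le1,\qquad E=\tfrac12\ \text{ if } f=\delta_0 .
\end{equation}
The function $E$ is absolutely continuous because $\sum_jd_j|\dot d_j|\le2\sqrt A$.
Our lower bounds all come from the next lemma.

\begin{lemma}\label{lem:key}
Along every path and for a.e.\ $t$,
\[
Y=X+2\dot E\qquad\text{and}\qquad X+Y\ge E^4/6 .
\]
\end{lemma}

\begin{proof}
On the set of times where $f_j=0$ we have a.e.\ $\dot f_j=u_j=0$. Hence
$m_j=m_{j+1}=0$ and $\dot y_j=\dot y_{j+1}=0$ there, and such indices contribute
nothing to the sums below. From $u_j=y_j\dot y_j+y_{j+1}\dot y_{j+1}$ and
$\dot p_j=y_{j+1}\dot y_j+y_j\dot y_{j+1}$ we get
\begin{equation}\label{eq:hyp}
u_j^2-\dot p_j^2=f_j(\dot y_j^2-\dot y_{j+1}^2),\qquad u_j-\dot p_j=d_j\dot d_j .
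\end{equation}
After division by $f_j$ the first identity telescopes, so $\sum_j\dot p_j^2/f_j=A$.
Thus $Y-X=2\sum_j(u_j-\dot p_j)=2\dot E$.

Let $\sigma_j=y_j+y_{j+1}$ and $\eta_j=\frac12(\dot y_j+\dot y_{j+1})-d_j$. Then
$f_j=\sigma_jd_j$ and $u_j+\dot p_j-2f_j=2\sigma_j\eta_j$. The parallelogram law gives
\[
Q:=X+Y=\sum_{f_j>0}\Bigl(2\frac{\sigma_j}{d_j}\eta_j^2
+\frac12\frac{d_j}{\sigma_j}\dot d_j^{\,2}\Bigr).
\]
Using $d_j\le\sigma_j$, the inequality of arithmetic and geometric means, and
Cauchy--Schwarz with $\sum_j\sigma_jd_j=1$, we obtain in turn
\[
\eta_j^2\le Q/2,\qquad \sum_j|\eta_j\dot d_j|\le Q/2,\qquad
\sum_jd_j|\dot d_j|\le\sqrt{2Q}.
\]
Now $\dot y_j^2-\dot y_{j+1}^2=2(d_j+\eta_j)\dot d_j$, and $\dot y_j$ vanishes at both
ends of $\Z$. Hence $\sup_j\dot y_j^2\le\sqrt{2Q}+Q/2$. For $Q\le1$ it follows that
\[
d_j\le\sup_i|\dot y_i|+|\eta_j|\le(\sqrt{2Q}+Q/2)^{1/2}+(Q/2)^{1/2}\le3Q^{1/4},
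\]
and for $Q>1$ the bound $d_j\le3Q^{1/4}$ is trivial. By~\eqref{eq:E} we conclude
$Q\ge(2E/3)^4\ge E^4/6$.
\end{proof}

\begin{lemma}\label{lem:launch}
Every path on $[t,t+s]$ satisfies $\int_t^{t+s}X\ge2E(t)-Cs^{-1/3}$.
\end{lemma}

\begin{proof}
Let $\theta$ decrease linearly from $1$ to $0$ on $[t,t+s]$. By Lemma~\ref{lem:key},
\[
X+2\theta\dot E=(1-\theta)X+\theta Y\ge\theta(1-\theta)E^4/6 .
\]
Integration by parts yields
\[
\int_t^{t+s}X\ge2E(t)+\int_t^{t+s}\Bigl(\frac{\theta(1-\theta)}6E^4-\frac2sE\Bigr).
\]
For $a,c>0$ and $E\ge0$ we have $aE^4-cE\ge-c^{4/3}a^{-1/3}$. So the last integral is
at least $-Cs^{-1/3}\int_0^1(\theta(1-\theta))^{-1/3}\dd\theta$, and this integral is finite.
\end{proof}

The width will be bounded from above by means of $V(t)=\sum_j(j-t)^2f_j(t)$.
Consider a path starting at $\delta_0$ for which $V$ may be differentiated termwise.
Since $\sum_jj\dot f_j=\sum_ju_j$ and $\sum_jj^2\dot f_j=2\sum_jju_j$, we have
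$\dot V=2\sum_j(j-t)(u_j-f_j)\le2\sqrt{VX}$. Thus $\sqrt{V(t)}\le\int_0^t\sqrt X$.
Applying Cauchy--Schwarz on each interval $[2^{-i}t,2^{1-i}t]$, $i\ge1$, we find that
\begin{equation}\label{eq:var}
\int_r^{2r}X\le Kr^{-1/3}\ \text{ for all } r\le t/2
\qquad\Longrightarrow\qquad V(t)\le16Kt^{2/3}.
\end{equation}

\begin{proposition}\label{prop:lower}
Consider a path from $\delta_0$ to $\delta_n$ on a finite grid, parametrized
over $[0,n]$. Then $\cA_\infty\ge n^2+2n-Cn^{2/3}$. If moreover
$\cA_\infty\le n^2+2n+Kn^{2/3}$ with $K\ge1$, then for $0<t<n$ and $s=\min\{t,n-t\}$
\[
\sum_jf_j(t)^2\le CKs^{-1/3},\qquad V(t)\le CKs^{2/3}.
\]
\end{proposition}

\begin{proof}
We have $\cA_\infty=n\int_0^nA$ and $\int_0^n\sum_ju_j=n$, hence
$\cA_\infty=n^2+n\int_0^nX$. The reflection $(j,t)\mapsto(n-j,n-t)$ maps the path to
another path from $\delta_0$ to $\delta_n$, and it preserves $X$ and $V$. By
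Lemma~\ref{lem:launch} and~\eqref{eq:E}, for $0<r\le n/2$,
\[
\int_0^rX\ge1-Cr^{-1/3},\qquad\int_{n-r}^nX\ge1-Cr^{-1/3}.
\]
The choice $r=n/2$ gives the first claim. Under the additional assumption we have
$\int_0^nX\le2+Kn^{-1/3}$, and subtraction gives
\[
\int_r^{n-r}X\le CKr^{-1/3}.
\]
Since $[t,t+s/2]\subset[s/2,n-s/2]$, Lemma~\ref{lem:launch} now shows
$E(t)\le CKs^{-1/3}$, and~\eqref{eq:E} gives the bound on $\sum_jf_j^2$. The bound on
$V$ follows from~\eqref{eq:var} for $t\le n/2$, and by reflection for $t\ge n/2$.
\end{proof}

\subsection{An Explicit Path}

The second part of Proposition~\ref{prop:lower} is useful only if the term $2n$ is
attained with its exact constant. For this we need a path with $Y=0$. Define
$\psi_0(t)=\cosh t$, $y_0(t)=1$ and
\begin{equation}\label{eq:darboux}
\psi_{j+1}(t)=\frac1{\psi_j(t)}\int_0^t\psi_j^2,\qquad
y_{j+1}(t)=\frac1{\psi_j(t)}\int_0^t\psi_jy_j ,\qquad j\ge0 .
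\end{equation}
For example, $y_1(t)=\tanh t$.

\begin{lemma}\label{lem:darboux}
For $t>0$ we have $1=y_0>y_1>y_2>\dots>0$, and $y_j(0)=0$ for $j\ge1$. Moreover
\begin{equation}\label{eq:ray}
(y_jy_{j+1})\dot{}=y_j^2-y_{j+1}^2\quad(j\ge0),\qquad
t\dot y_j=jy_j\,\frac{y_{j-1}-y_{j+1}}{y_{j-1}+y_{j+1}}\quad(j\ge1).
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:path}. As an aside, \eqref{eq:ray} shows that
$r_j=y_{j+1}/y_j$ satisfies
\[
\frac{2j+2}{1+r_jr_{j+1}}+\frac{2j}{1+r_{j-1}r_j}=2j+1+t\Bigl(\frac1{r_j}-r_j\Bigr),
\qquad j\ge1,
\]
which is a case of the alternate discrete Painlev\'e~II equation~\cite{NSK}.

\begin{proposition}\label{prop:ray}
Let $f^*_j=y_j^2-y_{j+1}^2$ for $j\ge0$ and $f^*_j=0$ for $j<0$. This is a path
starting at $\delta_0$ which satisfies
\[
A=1,\qquad t-\tfrac12\le\sum_jjf^*_j(t)\le t,\qquad V(t)\le Ct^{2/3}.
\]
\end{proposition}

\begin{proof}
We have $\dot p_0\le1$ and $\dot p_j\le y_j^2\le p_{j-1}$ for $j\ge1$. Hence
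$F_{j+1}\le p_j\le t^{j+1}/(j+1)!$. By~\eqref{eq:ray} also $0\le\dot y_j\le jy_j/t$. So
$F_j$, $\dot F_j$ and $\dot y_j$ decay faster than exponentially in $j$, locally
uniformly in $t$, and moments may be differentiated termwise.

Since $\dot p_j=f_j^*$, identity~\eqref{eq:hyp} gives $A=1$ and $\sum_ju_j=1+\dot E$.
So the mean equals $t+E(t)-\frac12$, and it lies in the stated interval. Further
$Y=0$, and Lemma~\ref{lem:key} yields $-2\dot E=X\ge E^4/6$. Therefore
$E(r)\le(4/r)^{1/3}$ and $\int_r^{2r}X\le2E(r)\le Cr^{-1/3}$. Now apply~\eqref{eq:var}.
\end{proof}

\subsection{Upper Bound and Proof of Theorem~\ref{thm:pixel}}

\begin{proposition}\label{prop:upper}
There is a path from $\delta_0$ to $\delta_n$, supported in $\{0,\dots,n\}$, with
$\cA_\infty\le n^2+2n+Cn^{2/3}$.
\end{proposition}

\begin{proof}
By folding, it suffices to construct a path on $\Z$ and on the time interval $[0,n]$
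with action at most $n+2+Cn^{-1/3}$. Let $L=n/3$ and $w=\lceil n^{1/3}\rceil+1$. We
use three phases of length $L$.

\emph{First phase.} By (F1) and (F3) there is an even path $g$ from $\delta_0$ to
$(\ba(j))_j$ with action at most $Cw^2/L$. We take the spatial convolution $f^**g$,
with flux $m^**g+f^**m^g$. Write $u^*=v^*f^*$ and $u^g=v^gg$. By Cauchy--Schwarz the
convolution satisfies
\[
A\le\sum_{a,c}(v^*_a+v^g_c)^2f^*_ag_c=1+A(m^g,g),
\]
where the mixed term vanishes because $g$ is even and so $\sum_cu^g_c=0$. The action
is at most $L+Cn^{-1/3}$, and the final signal is $\sum_af^*_a(L)\,\ba(\cdot-a)$.

\emph{Third phase.} We reflect the first phase by $(j,t)\mapsto(n-j,n-t)$. This path
has the same action. It leads from $\sum_cf^*_c(L)\,\ba(\cdot-(n-c))$ to $\delta_n$.

\emph{Second phase.} Let $x(t)$ move with constant speed from $a$ to $n-c$ in time
$L$. The path $f_j=\ba(j-x(t))$ has $u_j=\dot x\,\bt(j-x(t))$. By
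Lemma~\ref{lem:kernel} its action is at most $(1+Cw^{-4})(n-a-c)^2/L$. We mix these
paths with the rapidly decaying weights $f^*_a(L)f^*_c(L)$. The mixture joins the
other two phases. By Proposition~\ref{prop:ray}, the mean of $n-a-c$ under these
weights lies in $[L,L+1]$ and its variance is at most $CL^{2/3}$. So by (F1) the
action is at most
\[
(1+Cw^{-4})\,\frac{(L+1)^2+CL^{2/3}}L\le L+2+Cn^{-1/3}.
\]
Adding the three contributions finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pixel}]
We have $P^{-4/5}\le n^{-4/3}$. Propositions~\ref{prop:time}, \ref{prop:lower}
and~\ref{prop:upper} therefore give $|\cA_P-n^2-2n|\le Cn^{2/3}$, which proves i).
They also show that the path $\tilde f$ from Proposition~\ref{prop:time}\,ii) has
$\cA_\infty\le n^2+2n+Cn^{2/3}$. Put $g=\tilde f(k/P)$. Then $g$ is a probability
vector, and by Proposition~\ref{prop:lower}
\[
\sum_{j\in I}g_j\le\sqrt\ell\,\|g\|_2\le C(\ell/s^{1/3})^{1/2},\qquad
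\sum_{|j-t|>\ell}g_j\le Cs^{2/3}\ell^{-2}.
\]
It remains to compare $g$ with $f^k$. The tail sums of the frames satisfy
$F^l_j-F^{l-1}_j=m^l_j/P$. By~\eqref{eq:alt},
$|m^l_j|\le2\sum_i|u^l_i|\le2n+2\sqrt{X^l}$, and by~\eqref{eq:disc-excess},
$\frac1P\sum_lX^l\le Cn$. For $w=\lceil P^{1/5}\rceil$ we have $nw/P\le2n^{-1/3}$. So
within $2w+1$ steps each tail sum changes by at most
\[
C\frac{nw}P+C\Bigl(\frac{nw}P\Bigr)^{1/2}\le Cn^{-1/6}.
\]
Hence the sums of $f^k$ and $g$ over any interval differ by at most $Cn^{-1/6}$.
Since $s\le n$, this proves ii) and iii).
\end{proof}

\section{Transport from Red to Blue}\label{sec:color}

We begin with signals $(R,G,B)$ on the cycle of the three colors. Here the averaged
fluxes $u_R,u_G,u_B$ can be chosen freely. With $U_R=-2u_R$, $U_G=2u_G$ and
$U_B=-2u_B$, the continuity equation and the action read
\begin{equation}\label{eq:rgb}
\dot R=-U_B-U_G,\quad \dot G=U_B-U_R,\quad \dot B=U_R+U_G,\qquad
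4A=\frac{U_R^2}R+\frac{U_G^2}G+\frac{U_B^2}B .
\end{equation}
The direct flux $U_G$ from red to blue is thus weighted by the amount of green.
This is the source of the false color.

\begin{proposition}\label{prop:rgb}
There is exactly one minimizing path $(R^*,G^*,B^*)$ on $[0,1]$ from $(1,0,0)$ to
$(0,0,1)$. Its action is $4\pi/(3\sqrt3)$. All three components are positive on
$(0,1)$, and
\[
G^*(\tfrac12)=\frac{2^{14/3}\,\pi^3}{3\sqrt3\;\Gamma(1/3)^6}-\frac13=0.07667\ldots
\]
\end{proposition}

\begin{proof}
\emph{1. The dual solution.} Let $x,z$ be the maximal solution of
\[
\dot x=\tfrac12x(x+2z),\qquad \dot z=-\tfrac12z(2x+z),\qquad x(0)=z(0)=1,
\]
and put $q=x+z$. Then $(-x/2,q/2,-z/2)$ is a $3$-periodic solution
of~\eqref{eq:chain}. We have $x(t)=z(-t)$, $\dot q=\frac12q(x-z)$ and $xzq=2$.
Consequently $q\ge2$ and $\dot z=-\frac12\sqrt{z^4+8z}$. So the solution lives on an
interval $(-T,T)$, on which $z$ decreases from $\infty$ to $0$, and
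\[
2T=\int_0^\infty\frac{2\dd z}{\sqrt{z^4+8z}}=\tfrac13\Beta(\tfrac16,\tfrac13).
\]
Set $\phi_G(t)=-\frac12\int_0^tq^2$, $\phi_R=\phi_G-z$ and $\phi_B=\phi_G+x$. Then
$\dot\phi_R=-\frac12x^2$, $\dot\phi_B=-\frac12z^2$ and $\phi_R(-t)=-\phi_B(t)$. Let
$\Lambda=\phi_B(T-)$. In $\Lambda-\phi_R(t)=q(t)-\frac12\int_t^Tz^2$ we let $t\to-T$
and obtain
\[
2\Lambda=\int_0^\infty\Bigl(1-\frac{z^2}{\sqrt{z^4+8z}}\Bigr)\dd z
=\Beta(\tfrac23,\tfrac56).
\]
For the last equality, integrate by parts and substitute $v=8z^{-3}$. The reflection
and duplication formulas give
\[
2T\Lambda=\frac{4\pi}{3\sqrt3},\qquad
H:=\frac\Lambda T=\frac{2^{11/3}\pi^3}{\sqrt3\,\Gamma(1/3)^6}=0.6150\ldots>\frac12 .
\]

\emph{2. The lower bound.} Take any path from red to blue, parametrized over
$[-T,T]$, and let $\Phi=\phi_RR+\phi_GG+\phi_BB$. As in~\eqref{eq:calib},
\[
4A-2\dot\Phi=\frac{(U_R-xR)^2}R+\frac{(U_G-qG)^2}G+\frac{(U_B-zB)^2}B .
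\]
From $\dot x\ge x^2/2$ we get $x\le2/(T-t)$. So $\phi_R$ and $\phi_G$ are
$O(1/(T-t))$ near $T$. From $|\dot B|\le2\sqrt{(1-B)A}$ we get
$R+G=1-B\le(T-t)\int_t^TA=o(T-t)$. Hence $\Phi(T-)=\Lambda$, and symmetrically
$\Phi(-T+)=-\Lambda$. Therefore $\int_{-T}^TA\ge\Lambda$, that is,
$\cA_\infty\ge2T\Lambda$. Equality holds if and only if $(U_R,U_G,U_B)=(xR,qG,zB)$,
in which case
\begin{equation}\label{eq:lin}
\dot R=-zB-qG,\qquad\dot G=zB-xR,\qquad\dot B=xR+qG .
\end{equation}

\emph{3. Uniqueness.} Differentiation shows that $R+G+B$ and $x^2R+q^2G+z^2B$ are
constant along~\eqref{eq:lin}, and that $\dot\Phi$ is half of the latter constant.
In view of the limits of $\Phi$, a path with equality satisfies
\begin{equation}\label{eq:three}
R+G+B=1,\qquad x^2R+q^2G+z^2B=2H,\qquad\Phi=Ht .
\end{equation}
This linear system has determinant $\pm3xzq=\pm6$, so there is at most one such path.
With $\Delta=x-z$ and $\Theta=Ht-\phi_G$, its solution satisfies
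\begin{equation}\label{eq:G}
G=1-\frac q6\,(q^2-2H-\Theta\Delta).
\end{equation}

\emph{4. Existence and positivity.} Solve~\eqref{eq:lin} with $G(0)=(2H-1)/3>0$ and
$R(0)=B(0)=(1-G(0))/2$. Then~\eqref{eq:three} holds, $G$ is even, and $B(t)=R(-t)$.
On $(0,T)$ we have $\Delta>0$, and by~\eqref{eq:G}
\[
Z:=\frac{6G}{q\Delta}=\Theta+\frac{2H-q^2+6/q}\Delta .
\]
Using $\dot\Theta=H+q^2/2$, $\dot q=q\Delta/2$, $\dot\Delta=q^2/2+2/q$ and
$\Delta^2=q^2-8/q$, we compute
\[
\dot Z=\frac{12\,(1-Hq)}{q^2\Delta^2}<0 .
\]
Further $\Theta=Ht-\phi_B+x$, and $x-q^2/\Delta=-z(3x+z)/\Delta\to0$ as $t\to T$.
Hence $Z(T-)=HT-\Lambda=0$, which proves $G>0$ on $(-T,T)$. Integrating $\dot Z$ in
the variable $q$ gives $Z=O(q^{-4})$, so $G=O(q^{-2})$ as $t\to T$.
By~\eqref{eq:three}, $(x^2-z^2)R=2H-q^2G-z^2(1-G)$ stays bounded as $t\to T$, so $R\to0$.
Finally $\dot R-zR=-z-xG<0$. Thus $R\exp(-\int_0^tz)$ decreases strictly to $0$, and
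$R>0$. By symmetry $B>0$.

So we have found a path from red to blue with equality in Step~2. At half time its
green component is $(2H-1)/3$.
\end{proof}

The spatial content of the images has no influence on this effect.

\begin{theorem}\label{thm:color}
Fix the grid $\Omega$ and weights $\omega_i>0$. Let $\mu$ be any image supported in the
red channel and $\nu$ any image supported in the blue channel, both of mass one. For
each $P\ge32$ take any minimizer of~\eqref{eq:model}, and let $(R^k,G^k,B^k)$ be the
total masses of the three channels of $f^k$. Then
\[
\lim_{P\to\infty}\ \max_{0\le k\le P}
\bigl|(R^k,G^k,B^k)-(R^*,G^*,B^*)(k/P)\bigr|=0 .
\]
In particular, $G^{\lfloor P/2\rfloor}\to G^*(\frac12)=0.07667\ldots$
\end{theorem}

\begin{proof}
Let $S$ be the infimal action between the gray-value images obtained from $\mu$ and
$\nu$ by summing over the channels. It is finite by (F1) and (F3). The tensor product
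of a gray-value path with $(R^*,G^*,B^*)$ is a path from $\mu$ to $\nu$, and the
actions add. So $\inf\cA_\infty\le S+\omega_3\cdot4\pi/(3\sqrt3)$.

By (F2), the action of any path from $\mu$ to $\nu$ is at least $S$ plus $\omega_3$
times the action of its channel masses. Now take the paths $\tilde f$ which
Proposition~\ref{prop:time} associates with the minimizers. Their actions tend to
$\inf\cA_\infty$, so their channel masses form a minimizing sequence for the problem of
Proposition~\ref{prop:rgb}. By~\eqref{eq:rgb} the fluxes of this sequence are bounded
in $L^2(0,1)$. Along subsequences they converge weakly, and the masses converge
uniformly. The action is convex and lower semicontinuous, so every limit is the unique
minimizer $(R^*,G^*,B^*)$.

Finally, by (F2) and Cauchy--Schwarz the channel masses of the frames change by at most
$C(w\cA_P/(\omega_3P))^{1/2}$ within $2w+1$ steps. This tends to zero for
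$w=\lceil P^{1/5}\rceil$. By Proposition~\ref{prop:time}\,ii) the frames therefore
have the same limit as $\tilde f$.
\end{proof}

\section{Summary and Conclusions}\label{sec:concl}

For the constrained model with quadratic cost we have shown the following.
\begin{itemize}
\item[i)] If $P\ge\max\{32,n^{5/3}\}$, moving a pixel by $n$ along a grid line costs
one extra pixel of distance, up to $O(n^{-1/3})$.
\item[ii)] In the same range of $P$, the pixel is blurred to a width of exact order
$n^{1/3}$ at half time.
\item[iii)] As $P\to\infty$, the periodic color direction produces a universal and
explicit share of green between red and blue images.
\end{itemize}
To remove these effects for large $P$, one has to change the model or the spatial and
color discretization. Several questions remain open.
\begin{enumerate}
\item[1)] Theorem~\ref{thm:pixel} does not cover $P<n^{5/3}$. This range includes
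long displacements with the value $P=32$ used in~\cite{FLS}, and the transition to the
exact case $P=n$.
\item[2)] We have not determined the sign or the exact order of the remainder
$\sqrt{\cA_P}-(n+1)$.
\item[3)] Identity~\eqref{eq:hyp} is tied to the quadratic cost and to the exact
continuity equation. The exponents $p\in(1,2)$ and the penalized model of~\cite{FLS}
need other arguments.
\end{enumerate}

\appendix
\section{Comparison of Discrete and Continuous Time}\label{app:time}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
On its support,
$\beta(x)=\frac1{2w}\bigl(1+\frac43\cos\frac{\pi x}w+\frac13\cos\frac{2\pi x}w\bigr)$.
Summing over $2w\ge4$ consecutive points gives $1$. The same then holds for $\bt$ and
$\ba$. The error of the trapezoidal rule is
$\bt(x)-\ba(x)=\frac12\int_{-1/2}^{1/2}(\frac14-r^2)\beta''(x+r)\dd r$, so
\[
(\bt-\ba)^2(x)\le\frac{\ba(x)}{64}\int_{x-1/2}^{x+1/2}\frac{(\beta'')^2}\beta .
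\]
Direct differentiation shows $(\beta'')^2/\beta\le Cw^{-5}$ on $(-w,w)$. Therefore
$\sum_j\bigl((\bt-\ba)^2/\ba\bigr)(x+j)\le Cw^{-4}$. Since $\beta$ is even and
unimodal with $\beta(\frac12)\ge\frac23\beta(0)$, we have $\ba\le3\bt$. So the same
bound holds with $\bt$ in the denominator. Both claims now follow from
$a^2/c=2a-c+(a-c)^2/c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
We measure time in steps, so that $f^k-f^{k-1}+\dv m^k=0$ and
$\cA_P=P\sum_kA(m^k,\bar f^k)$. Write $\bt_k(t)=\bt(t-k+\frac12)$ and
$\ba_k(t)=\ba(t-k+\frac12)$, and note that
$\frac{\dd}{\dd t}\ba_k(t)=\beta(t-k+1)-\beta(t-k)$. Since $P\ge32$, we have $w\ge2$
and $2w\le P/4$. Moreover $w^{-4}$ and $w/P$ are at most $2P^{-4/5}$.

i) Run a given path on $[w,P-w]$ and extend it constantly. Set
\[
f^k=\int\beta(t-k)f(t)\dd t,\qquad m^k=\int\ba_k(t)\,m(t)\dd t .
\]
Then $f^0=\mu$, $f^P=\nu$ and $\bar f^k=\int\bt_kf$. The discrete continuity equation
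follows by integration by parts. Cauchy--Schwarz in each cell gives
$A(m^k,\bar f^k)\le\int\bigl((\ba_k)^2/\bt_k\bigr)A(m,f)\dd t$. Summing over $k$ with
Lemma~\ref{lem:kernel}, we get $\cA_P\le\frac P{P-2w}(1+Cw^{-4})\cA_\infty$.

ii) Extend the frames constantly and the fluxes by zero to all $k\in\Z$, and set
\[
\tilde f(t)=\sum_k\ba_k(t)\,\bar f^k,\qquad\tilde m(t)=\sum_k\bt_k(t)\,m^k .
\]
Then $\tilde f\ge0$, $\tilde f(-w)=\mu$ and $\tilde f(P+w)=\nu$. Further
\[
\dot{\tilde f}(t)=\sum_kf^k\,\frac{\beta(t-k+1)-\beta(t-k-1)}2
=\sum_k\bt_k(t)(f^k-f^{k-1})=-\dv\tilde m(t).
\]
Cauchy--Schwarz gives
$A(\tilde m,\tilde f)\le\sum_k\bigl((\bt_k)^2/\ba_k\bigr)A(m^k,\bar f^k)$.
Integrating Lemma~\ref{lem:kernel} over $x\in[0,1]$ shows
$\int(\bt)^2/\ba\le1+Cw^{-4}$. After mapping $[-w,P+w]$ affinely onto $[0,1]$ we
obtain $\cA_\infty\le\frac{P+2w}P(1+Cw^{-4})\cA_P$. The preimage $t$ of $k/P$
satisfies $|t-k|\le w$, and $\tilde f(t)$ is a convex combination of the frames $f^l$
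with $|l-t|\le w+1$.
\end{proof}

\section{Darboux Transformations}\label{app:path}

\begin{proof}[Proof of Lemma~\ref{lem:darboux}]
By induction, $\psi_j$ and $y_j$ are analytic on $[0,\infty)$ and positive for $t>0$,
and they vanish at $0$ to the exact order $j$. Let $b_j=\dot\psi_j/\psi_j$ and
$\partial=\dd/\dd t$. From $\partial(\psi_j\psi_{j+1})=\psi_j^2$ we get
$b_j+b_{j+1}=\psi_j/\psi_{j+1}$. Differentiating gives~\eqref{eq:chain}, or
equivalently
\[
(\partial+b_{j+1})(b_{j+1}-\partial)=(b_j-\partial)(\partial+b_j).
\]
We repeatedly use the following fact: if $(\partial+\kappa b_j)g=0$ and
$\psi_j^\kappa g\to0$ as $t\to0$, then $g=0$. Indeed, $\psi_j^\kappa g$ is constant.

\emph{1. First order relations.} We claim that
\begin{equation}\label{eq:first}
(\partial+b_j)y_{j+1}=y_j,\qquad(b_j-\partial)y_j=y_{j+1}.
\end{equation}
The first relation is the definition of $y_{j+1}$. The second holds for $j=0$. If it
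holds for $j-1$, then
$(\partial+b_j)(b_j-\partial)y_j=(b_{j-1}-\partial)y_{j-1}=y_j$. So
$(b_j-\partial)y_j-y_{j+1}$ is bounded near $0$ and annihilated by $\partial+b_j$, and
hence it vanishes. The first identity in~\eqref{eq:ray} follows from~\eqref{eq:first}
by the product rule.

\emph{2. A scaling identity.} Let $\rho_0=0$ and
$\rho_j=j\psi_j/\psi_{j-1}=j/(b_{j-1}+b_j)$ for $j\ge1$. Since
$\dot\rho_j=\rho_j(b_j-b_{j-1})$ for $j\ge1$, we have for all $j\ge0$
\begin{equation}\label{eq:rho}
\dot\rho_j=2b_j\rho_j-j,\qquad\dot\rho_{j+1}=j+1-2b_j\rho_{j+1}.
\end{equation}
We claim that
\begin{equation}\label{eq:scal}
\partial(tb_j)=2(\rho_{j+1}-\rho_j).
\end{equation}
For $j=0$ both sides equal $\tanh t+t/\cosh^2t$. Moreover, both sides are bounded near
$0$ and solve the recursion $(\partial+2b_{j+1})g_{j+1}=(2b_j-\partial)g_j$. For the
left side, apply $2+t\partial$ to~\eqref{eq:chain}. For $g_j=\rho_{j+1}-\rho_j$, both
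sides of the recursion equal $1-2\dot\rho_{j+1}$ by~\eqref{eq:rho}. So~\eqref{eq:scal}
follows by induction.

\emph{3. The second identity in~\eqref{eq:ray}.} Let
$\zeta_j=(t-2\rho_j)\dot y_j+\dot\rho_jy_j$. By~\eqref{eq:first} and~\eqref{eq:rho},
\[
\zeta_j=(tb_j-j)y_j-(t-2\rho_j)y_{j+1},\qquad
\zeta_{j+1}=(t-2\rho_{j+1})y_j-(tb_j-j-1)y_{j+1}.
\]
Applying $\partial+b_j$ to the second expression gives
\[
(1-2\dot\rho_{j+1})y_j+(t-2\rho_{j+1})(2b_jy_j-y_{j+1})
-\partial(tb_j)\,y_{j+1}-(tb_j-j-1)y_j ,
\]
and by~\eqref{eq:rho} and~\eqref{eq:scal} this equals $\zeta_j$. Since $\zeta_0=0$ and
$\zeta_{j+1}(0)=0$, all $\zeta_j$ vanish. For $j\ge1$, \eqref{eq:first} gives
\[
y_{j-1}-y_{j+1}=2\dot y_j-(b_j-b_{j-1})y_j,\qquad y_{j-1}+y_{j+1}=jy_j/\rho_j .
\]
So $\zeta_j=0$ means $t\dot y_j=\rho_j(y_{j-1}-y_{j+1})$, which is the second identity
in~\eqref{eq:ray}.

\emph{4. Monotonicity.} Clearly $y_1<y_0$. Suppose that $y_j<y_{j-1}$ for all $t>0$.
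The quotient $r=y_{j+1}/y_j$ satisfies $r(0)=0$, and by the first identity
in~\eqref{eq:ray}
\[
\dot r=1-r^2-2r\,\dot y_j/y_j .
\]
At a first time with $r=1$ we would have $y_{j+1}=y_j<y_{j-1}$. Then $\dot y_j>0$ by
the second identity in~\eqref{eq:ray}, and so $\dot r<0$. This is impossible. Hence
$y_{j+1}<y_j$ for all $t>0$.
\end{proof}

\end{document}
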